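# Separation-network synthesis: the worst-case cost of excluding recycles

Claude

*Autonomous unpublished manuscript*

## Abstract

When the cost of a sharp separator is proportional to its mass load, some optimal separation-network is loopless. Under economies of scale this fails, and the present work determines how badly. We consider one ranked list of $n$ components, any numbers of multicomponent feed- and product-streams, and nondecreasing concave separator costs that are pointwise ordered. An algorithm converts any network into a loopless one at no more than $3\lceil\log_2 n\rceil$ times the cost. For costs with a fixed charge, this is best possible up to a constant factor. For power-law costs with exponent $0<\alpha<1$, the loss is at most $3\lceil\log_2 n\rceil^{1-\alpha}$, but no constant independent of $n$ bounds it. The linear cost is therefore the only concave power law for which loopless super-structures always come within a constant factor of the global optimum. The lower bounds are asymptotic and use many feed-streams.

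*Keywords:* Process synthesis; Separation network; Recycle; Concave cost; Rigorous super-structure

## 1. Introduction

A method for separation-network synthesis (SNS) can find only those networks that its super-structure contains. Kovács, Ercsey, Friedler and Fan (2000) called a super-structure rigorous if no other network improves on it. They constructed one for sharp separators with proportional costs. Their construction rests on their Theorem 1, by which every such problem has a loopless optimal network.

Equipment costs are usually concave, as with a fixed charge or the six-tenths rule. Optimal networks may then contain recycles (Kovács, Friedler & Fan, 1993) and redundant separators (Kovács, Ercsey, Friedler & Fan, 1998). Individual examples, however, do not tell whether excluding recycles risks a few percent, a constant factor, or more. We know of no earlier bound for general multi-feed problems, and of no example with an unbounded loss. A lower bound is difficult because it must cover all loopless networks, of any size and with any splitting ratios.

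We show that, for one ranked list and pointwise ordered concave costs, the worst-case loss is of order exactly $\log n$. We also show that the loss is unbounded for every power law with exponent below one.

Several ideas come from other fields. Cycles are known to save constant factors in Boolean circuits (Rivest, 1977; Riedel & Bruck, 2012). Halving an interval and contracting whatever is constant on it is a technique of offline dynamic algorithms (Eppstein, 1994). Summing a lower bound over a tree of intervals, on an instance made of permutations, is in the spirit of Pătraşcu and Demaine (2006). Our last proof uses pairwise independent hashing (Carter & Wegman, 1979) and the calculation behind the leftover hash lemma (Impagliazzo, Levin & Luby, 1989).

## 2. Loopless super-structure

This section specifies the class of problems, gives the algorithm that removes loops, and states the limits of every loopless design.

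### 2.1. Class of SNS problems

Write $[k]=\{1,\dots,k\}$. The components $1,\dots,n$ form a ranked list, with $n\ge2$. Feed-streams and product-streams are prescribed nonnegative $n$-vectors with equal totals. A separator of *type* $i$ sends components $1,\dots,i$ to its top outlet and the others to its bottom outlet.

Each feed-stream and each separator outlet enters a divider. The outlets of the dividers lead to mixers in front of the separators and product-streams. Any arrangement of dividers and mixers reduces to this form. A network is *loopless* if it has no directed cycle.

It is convenient to regard material as particles that choose an outlet at each divider independently, with the splitting ratios as probabilities. A network is *feasible* if all fed material reaches the product-streams in the prescribed amounts. The *load* $L_s$ of separator $s$ is the expected number of visits to $s$, weighted by the amounts fed. Material that circulates without having been fed only adds cost and is disregarded.

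Dividers and mixers are free. A separator $s$ of type $t(s)$ costs $g_{t(s)}(L_s)$, where each $g_i$ is nondecreasing and concave with $g_i(0)=0$. A jump at zero, i.e. a fixed charge, is permitted.

The costs are *pointwise ordered* if, for any two types, $g_i\le g_j$ everywhere or $g_j\le g_i$ everywhere. This includes all costs $d_i\,g(L)$ and $g(d_iL)$, where $d_i$ is the degree of difficulty.

**Definition.** Let $C^*$ be the infimum of the costs of all feasible networks of a problem, and let $C^\circ$ be the infimum over the loopless ones. If $C^*>0$, the *recycle ratio* of the problem is $\Gamma=C^\circ/C^*$.

Every solution drawn from a loopless super-structure costs at least $\Gamma$ times the global optimum.

### 2.2. Generation of a loopless network

Suppose that the costs are pointwise ordered. Fix a total order $\preceq$ on the types such that $i\preceq j$ implies $g_i\le g_j$. An integer $i$ is *inside* the interval $[a,b]$ if $a\le i<b$.

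The *windows* are obtained from $[1,n]$ by repeated halving. A window $W=[a,b]$ with $a<b$ has midpoint $\mu=\lfloor(a+b)/2\rfloor$ and halves $[a,\mu]$ and $[\mu+1,b]$. Each type is inside at most $H=\lceil\log_2n\rceil$ windows.

Let $t(s)$ be inside $W$. The *gap* $G(s,W)$ is the largest subinterval of $W$ that contains $\mu$ and has no type $i\preceq t(s)$ inside it. The *module* $B(s,W)$ consists of at most three separators. They cut $W$ at $t(s)$ and at those ends of the gap that are not ends of $W$. Each outlet of the module thus corresponds to an interval $J$, which is either the gap or a subset of one half of $W$.

```
input: a feasible network
create B(s,W) for each separator s and window W with t(s) inside W
copy the divider of each feed-stream, replacing destination s by B(s,[1,n])
for each outlet J of each module B(s,W) do
    if J = G(s,W) then W' := W
    else W' := the half of W containing J
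    in the input network, let a particle with a component in J leave s;
        stop it at the first product-stream,
        or separator s' with t(s') inside J, that it reaches
    link outlet J to each such product-stream or module B(s',W'),
        with the probability of stopping there as the splitting ratio
end
```

Fig. 1. Algorithm SNS-UNLOOP. An illustration is given in Appendix B.

**Theorem 1.** *Let the concave costs be pointwise ordered. Algorithm SNS-UNLOOP converts any feasible network into a feasible loopless network with at most $3H$ times as many separators and with cost at most*

$$3H\sum_s g_{t(s)}(L_s/H).$$

*Hence $C^\circ\le3HC^*$. If $g_i(L)=d_iL^\alpha$ with $0<\alpha\le1$, then $C^\circ\le 3H^{1-\alpha}C^*$.*

All proofs are in Appendix A. The modules and their possible links do not depend on the flows. The algorithm therefore also converts a whole super-structure into a loopless one with the same guarantee.

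### 2.3. Limits of loopless super-structures

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let all separators have the same concave cost function $g$, with $g(0+)>0$. For every sufficiently large $n$, some problem with at most $n$ components has $\Gamma\ge c_0\log n$.*

**Theorem 3.** *Let $0<\alpha<1$, and let every separator cost $L^\alpha$. Then there are problems with arbitrarily large $\Gamma$.*

In both theorems all separations are equally difficult, and every feed-stream contains every component. The numbers of feed- and product-streams grow with $\Gamma$.

**Corollary.** *Over all problems with at most $n$ components and pointwise ordered concave costs, the supremum of $\Gamma$ is $\Theta(\log n)$. For costs $d_iL^\alpha$ with a fixed $0<\alpha\le1$, the ratio $\Gamma$ is bounded over all problems if and only if $\alpha=1$.*

## 3. Routing model

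The lower bounds are proved in a combinatorial model and then transferred to SNS.

A *task* consists of finite sets of *sources* $M$ and *outputs* $O$, a set of *positions* $[T]$, and a function $h:\Omega\to O$ with $\Omega\subseteq M\times[T]$.

A *program* has finitely many *nodes*. Each node has an integer threshold and two successors, which are nodes or outputs. Each source has a starting node or output. A pair $(m,c)$ begins at the start of $m$. At a node it takes the first successor if $c$ is at most the threshold, and the second otherwise. The program *computes* $h$ if every $(m,c)\in\Omega$ arrives at $h(m,c)$.

The load of a node is the number of pairs of $\Omega$ that visit it. For $0\le\alpha<1$, the cost of a program is the sum of the $\alpha$-th powers of its positive loads. Unvisited nodes can be replaced by outputs, and nodes with thresholds outside $[T-1]$ can be bypassed.

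**Lemma 1.** *Let $0\le\alpha<1$. Suppose that some program of cost $U>0$ computes $h$, and that every loopless program computing $h$ costs at least $A>0$. Let $R$ be an integer with $R^{1-\alpha}\ge8A$. Then there is an SNS problem with $TR|M|$ components, strictly positive feed-streams, and separator cost $L^\alpha$ for $L>0$, such that*

$$C^*\le2U\qquad\text{and}\qquad C^\circ\ge A/2.$$

## 4. Examples

Two families of tasks are constructed, one for each lower bound. Notation is local to each example.

### 4.1. Example 1: fixed charges

Let $T$ be a large power of $2^{10}$. For each threshold in $[T-1]$, take two nodes $p,\bar p$. Take $T^{0.9}$ outputs, and group them also into pairs $p,\bar p$. Let $E$ be the set of all these nodes and outputs, so that $N=|E|\le3T$.

Given a permutation $\pi$ of $E$, node $p$ has first successor $\pi(p)$ and second successor $\pi(\bar p)$. Every element of $E$ is a source that starts at itself. Let $\Omega$ consist of the pairs that reach an output, and let $h$ be that output. This program has fewer than $2T$ nodes.

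**Proposition 1.** *For some $\pi$, every loopless program computing $h$ has at least $c_1T\log T$ nodes, where $c_1>0$ is absolute.*

### 4.2. Example 2: power-law costs

Here material passes through $K$ levels of decreasing length scale. At each level an interval must be cut into $u$ parts. With loops, one node can make cuts for many levels at once.

**Levels and states.** Fix $0<\alpha<1$ and a power of two $u\ge128$. Put $k_0=1$, and choose powers of two $k_1,\dots,k_u\ge2$ successively so that

$$(9/k_i)^{1-\alpha}\bigl(k_{i-1}(2+\log_2k_i)\bigr)^\alpha\le1/u. \tag{1}$$

A *level* is a word $(j_1,\dots,j_u)$ with $j_i\in[k_i]$. Number the levels lexicographically as $j=1,\dots,K$.

A *scheme* is a tuple $\sigma$ of maps $\sigma_i:[k_{i-1}+1]\to[k_i]$, for $i\in[u]$. Its level is given by $j_0=1$ and $j_i=\sigma_i(j_{i-1})$. Every level has the same number $D$ of schemes, which is a power of two.

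Choose powers of two $q_K,q_{K-1},\dots,q_1$ in this order, with $q_K$ sufficiently large and

$$\lambda_j=q_j^4,\qquad q_j\ge(Du\lambda_{j+1})^2\quad(j<K). \tag{2}$$

Put $T=u\lambda_1$ and $N=TDK$.

A *piece* is a pair $X=(\sigma,w)$ with $w\in\mathbb Z$. Write $\lambda=\lambda(X)$ for the value $\lambda_j$ at its level. The piece occupies $(w,w+u\lambda]$, and its $i$-th *part* is $(w+(i-1)\lambda,w+i\lambda]$.

A *state* of level $j$ is a pair $(\sigma,\ w\bmod u\lambda_j)$ with $\sigma$ of level $j$. Its pieces tile the integers. The set $Z_j$ of these states has size $Du\lambda_j\le q_j^5$.

**Rows, grids and columns.** Fix $i\in[u]$ and a piece $X$, and put $l=j_{i-1}$.

- The *$i$-row* of $X$ is obtained by varying the entry $\sigma_i(l)$ while keeping $w+i\lambda$ fixed. Its $k_i$ pieces are ordered by that entry, so their levels increase. The $0$-row of $X$ is $\{X\}$.
- If $l<k_{i-1}$, let $X^+$ be the next piece in the $(i-1)$-row of $X$, and put $\delta=\lambda(X^+)$. Otherwise put $\delta=0$.
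- The *$i$-grid* of $X$ is obtained by varying both $\sigma_i(l)$ and $\sigma_i(l+1)$ while keeping $Y=w+i\lambda+\delta$ fixed.
- An *$i$-column* is the set of pieces of an $i$-grid with one value of $\sigma_i(l)$.

The length $\lambda$ does not depend on $\sigma_i(l+1)$, and $\delta$ does not depend on $\sigma_i(l)$. A grid is therefore a $k_i\times k_i$ array of $i$-rows and $i$-columns. Along a column, the level and $w+\delta$ are constant.

**Labels.** Give each $i$-column of level $j$ a label in the field $\mathbb F_{q_j}$, with equal labels for translates by $u\lambda_j$. For $z\in Z_j$, suppose that $c$ lies in part $i$ of a piece of $z$. Let $y(z,c)$ be the label of the $i$-column of that piece.

Partition $[T]$ into consecutive intervals in three ways: *$j$-cells* of length $64\lambda_j$, *$j$-blocks* of length $q_j^3$, and *$j$-slots* of length $q_j$. These partitions are nested. For $j<K$, each $j$-slot is a union of $(j+1)$-cells, and its length is a multiple of $u\lambda_{j+1}$.

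**Lemma 2.** *The labels can be chosen so that the following hold at each level $j$.*

*(a) For each $c$, no value of $y(z,c)$ is taken by more than a fraction $2/q_j$ of the states.*

*(b) For $z\ne z'$, cut any $j$-cell at the ends of the parts of both states. Then $y(z,\cdot)=y(z',\cdot)$ on at most 16 of the resulting segments.*

**The task.** Index the slots of each $j$-block, in the same way, by $(a,b)\in\mathbb F_{q_j}^2$. For $j<K$, fix a map $\kappa_j:\mathbb F_{q_j}\to Z_{j+1}$ with fibres of equal size. Let $M=Z_1$. For a pair $(m,c)$ define

$$z_1=m,\qquad y_j=y(z_j,c_j),\qquad z_{j+1}=\kappa_j(ay_j+b),$$

where $c_j$ is the first position of the $j$-block of $c$, and $(a,b)$ is the index of its $j$-slot. For fixed $m$, the state $z_j$ is constant on $j$-cells, and $y_j$ is constant on $j$-blocks.

Let $\Omega$ consist of the pairs for which, at every level $j$, the position $c$ is more than $2q_j^3$ away from all ends of parts of $z_j$. The excluded fraction is at most $\sum_j5/q_j\le10/q_K$. On $\Omega$ put $h=y_K$.

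**Proposition 2.** *Divide all loads by $|M|T$, and let $q_K$ be sufficiently large.*

*(a) Some program computes $h$ at cost at most $C_\alpha N^{1-\alpha}K^\alpha$, where $C_\alpha$ depends only on $\alpha$.*

*(b) Every loopless program computing $h$ costs at least $\frac1{100}(u/64)^{1-\alpha}N^{1-\alpha}K^\alpha$.*

## 5. Conclusions

For one ranked list and pointwise ordered concave costs, excluding recycles loses at most a logarithmic factor, and fixed charges attain this order. The loss is also unbounded under the six-tenths rule and every other power law with exponent below one. For such costs, a super-structure that is to be rigorous for all problems, even up to a constant factor, must contain loops.

The examples are far larger than industrial problems, especially the second. They rule out general guarantees and do not estimate typical savings. The growth rate of $\Gamma$ for a fixed $0<\alpha<1$ is not determined here. Neither is its worst case for costs that are not pointwise ordered.

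## Appendix A. Proofs of Theorems

### A.1. Proof of Theorem 1

All components of an outlet interval $J$ leave $s$ by the same outlet. They are also treated alike by every separator whose type is not inside $J$. The stopping probabilities in Fig. 1 therefore do not depend on the component chosen in $J$.

If the particle can fail to stop, feasibility implies that outlet $J$ receives no material. Its splitting ratios may then be completed by a link to any product-stream.

By the Markov property, a route in the new network is distributed as a route in the old one observed at a subsequence of its visits. Thus the products are unchanged, and distinct entries into the modules $B(s,\cdot)$ correspond to distinct visits to $s$. The inflows $\ell_{s,W}$ of these modules consequently satisfy $\sum_W\ell_{s,W}\le L_s$.

Consider a link from $B(s,W)$ to $B(s',W')$. Either $W'$ is a half of $W$, or $W'=W$ and $t(s')$ is inside $G(s,W)$. In the latter case $t(s')\succ t(s)$. Hence there is no loop.

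By maximality of the gap, every separator in $B(s,W)$ has type $\preceq t(s)$. There are at most $H$ modules for $s$. By concavity and monotonicity they cost at most

$$3\sum_Wg_{t(s)}(\ell_{s,W})\le3H\,g_{t(s)}(L_s/H).\qquad\square$$

### A.2. Proof of Lemma 1

The components are the triples $(c,r,m)\in[T]\times[R]\times M$, ranked lexicographically. Feed-stream $m$ contains an amount $1/R$ of $(c,r,m)$ for every $r$ and every $(m,c)\in\Omega$. Call this the *main material*. Each feed-stream also contains a further amount $\varepsilon^2$ of every component.

Remove the unnecessary nodes of the program of cost $U$. Turn each node with threshold $x$ into the separator between $c\le x$ and $c>x$, and turn each output into a product-stream. Divert a fraction $\varepsilon$ of every separator outlet to one fixed product-stream. Define the prescribed products to be what this network delivers.

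A particle makes at most $1/\varepsilon$ visits on average, so the added traces contribute $O(\varepsilon)$ to the loads. Only a fraction $O(\varepsilon)$ of the main material is diverted. For small $\varepsilon$, therefore, $C^*\le2U$. Also, the total amount of components $(c,r,m)$ with $(m,c)\in\Omega$ in products other than $h(m,c)$ is at most $1/8$.

Now take a feasible loopless network of cost $C$. We may assume $C\le A$. Choose $r$ uniformly, and independently fix one outlet of each divider according to its splitting ratios. Route each $(m,c)\in\Omega$ as component $(c,r,m)$ from feed-stream $m$.

No route meets a divider twice, so these routes are distributed as those of the main material. Hence the expected number of pairs visiting $s$ is at most $L_s$. The expected number reaching a wrong product is at most $1/8$.

Call $s$ *inner* if it cuts between two components $(c,r,m)$ and $(c,r,m')$ for the chosen $r$. A separator is inner for at most one value of $r$. Conditional on that value, it is visited with probability at most $\min(1,RL_s)$. The probability that some pair visits an inner separator is thus at most

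$$\sum_s\frac{\min(1,RL_s)}R\le R^{\alpha-1}C\le\frac18.$$

Replace the inner separators by arbitrary outputs. All other separators act as thresholds on $c$. We obtain a loopless program that computes $h$ with probability at least $3/4$. By Jensen's inequality its expected cost is at most $C$. Therefore $C\ge3A/4$. $\square$

### A.3. Proof of Proposition 1

Choose $\pi$ uniformly. Let $Q$ be a constant power of two, fixed below. In this proof the *windows* are $[T]$, its $Q$ equal subintervals, their $Q$ equal subintervals, and so on, as long as the length is at least $T^{0.95}$.

For a window $W$, let $E_W$ consist of the outputs and the nodes with thresholds inside $W$. Its size $e$ satisfies $|W|\le e\le3|W|$.

The first element of $E_W$ on the route of $(m,c)$ is the same for all $c\in W$. If it exists, call it the *class* of $m$. Sources of one class have the same partial function $h(m,\cdot)$ on $W$. For a source without a class, this function is nowhere defined on $W$.

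Let $\tau$ exchange $p$ and $\bar p$ at all thresholds below $\min W$. Then $\pi\tau$ is a uniform permutation, so its first-return map $\rho$ on $E_W$ is uniform. Put $\bar\rho(z)=\rho(\bar z)$. From a node $z\in E_W$, a position $c\in W$ next meets $E_W$ at $\rho(z)$ if $c$ is at most the threshold of $z$, and at $\bar\rho(z)$ otherwise.

**Step 1: good windows.** Put $a=1/320$ and $b'=b^2/2560$, where $b>0$ is a small constant. Call $W$ *good* if the following hold.

- **(G1)** At most $N/12$ sources have no class, and any fewer than $ae$ classes contain fewer than $N/4$ sources.
- **(G2)** Any $be/8$ or more classes contain at least $b'N$ sources.
- **(G3)** If $A\subseteq E_W$ and $ae\le|A|\le(1-a)e$, then for at least $be$ elements $z$ the indicator of $A$ is not constant on $\{z,\rho(z),\bar\rho(z)\}$.
- **(G4)** All but at most $ae/4$ classes $z$ are *distinguished*: the values $h(z,\min W)$ and $h(z,\max W)$ are defined, and no other class has the same ordered pair of values.

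We show that each window is good with probability at least $1/2$ when $T$ is large.

A source has no class with probability at most $1/(e+1)$. Let $x_z$ be the size of class $z$. Revealing the predecessors of $z$ under $\pi\tau$ one at a time gives

$$\Pr(x_z>t)\le(1-e/N)^t,\qquad\Pr(x_z=t)\le e/N.$$

The first bound gives $\mathbb E\sum x_z^2\le2N^2/e$. So $\sum x_z^2\le20N^2/e$ with probability at least $0.9$. By Cauchy–Schwarz, (G1) holds with probability at least $0.9-o(1)$.

By the second bound and Markov's inequality, with probability at least $0.9$ at most $be/16$ classes have size at most $bN/(160e)$. This gives (G2).

For (G3), let $\eta$ be the binary entropy function. If a set $A$ of size $\beta e$ violates (G3), then $|A\mathbin\triangle\rho^{-1}A|<be$. Moreover, $A$ splits fewer than $be$ pairs $\{z,\bar z\}$, because $\bar\rho(z)=\rho(\bar z)$.

Choosing the split elements and then the whole pairs shows that at most $2^{e(\eta(\beta)/2+2\eta(b))}$ sets of this size split so few pairs. For each of them, $\rho^{-1}A$ is a uniform set of the same size. It is within distance $be$ of $A$ with probability at most $(e+1)2^{e(\eta(b)-\eta(\beta))}$. Thus (G3) fails with probability at most

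$$(e+1)^2\,2^{e(3\eta(b)-\eta(a)/2)}.$$

Fix $b<1/2$ with $\eta(b)<\eta(a)/6$, so that this is $o(1)$. Then fix $Q\ge16/b$.

For (G4), fix $z$ and put $\ell=T^{0.2}$. Follow $z$ for $\ell$ steps forward and backward under both $\rho$ and $\bar\rho$, revealing values of $\rho$ or $\rho^{-1}$ as needed. With probability $1-O(\ell^2/e)$, every newly revealed value lies in a pair $\{p,\bar p\}$ not met before. The $4\ell+1$ elements obtained are then distinct.

Each new value is an output with conditional probability at least $T^{-0.1}/4$. So, with probability $1-o(1)$, all four sequences also contain an output. Another class with the same two values as $z$ would then occur both in a $\rho$-sequence and in a $\bar\rho$-sequence, which is impossible. Markov's inequality gives (G4) with probability $1-o(1)$.

We may therefore fix $\pi$ so that

$$\Lambda:=\sum_{W\text{ good}}|W|\ge\tfrac1{40}T\log_QT. \tag{3}$$

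**Step 2: few windows are partly finished at any stage.** Take a loopless program computing $h$, with $S$ nodes. Number them $1,\dots,S$ so that successors have smaller numbers, and give all outputs the number $0$. Starting at a node or output $v$ defines a function $\varphi_v:[T]\to O$.

For any interval $W$, let $t_W(m)$ be the least number of a $v$ such that $\varphi_v$ agrees with $h(m,\cdot)$ wherever the latter is defined on $W$. Let $F_W(\theta)$ be the fraction of sources with $t_W(m)\le\theta$. Two facts are immediate.

- If $W'\subseteq W$, then $t_{W'}\le t_W$.
- If $t_W(m)>0$, that node has its threshold inside $W$. Otherwise one of its successors would serve.

Call a good window *critical at* $\theta$ if $1/3\le F_W(\theta)<2/3$. We claim that its subintervals $W_1,\dots,W_Q$ then satisfy

$$\frac1Q\sum_iF_{W_i}(\theta)\ge F_W(\theta)+\gamma,\qquad\gamma=b'/Q. \tag{4}$$

Let $A$ be the set of classes with $t_W\le\theta$. By (G1), condition (G3) applies to $A$. From the $be$ elements that it provides, discard the outputs and the nodes with thresholds inside $W_1$ or $W_Q$. At least $be/2$ remain.

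Each remaining $z$ has the same partial function as $\rho(z)$ on $W_1$, and as $\bar\rho(z)$ on $W_Q$. For one of these two maps, at least $be/4$ such $z$ differ from their image in membership of $A$. A class occurs in at most two of these pairs.

Hence at least $be/8$ classes outside $A$ have $t_{W_i}\le\theta$, for one $i\in\{1,Q\}$. Now (G2) gives (4).

Multiply (4) by $|W|$ and telescope down the tree of windows. The other windows contribute nonnegative increments. For every window $U$ and every $\theta$, we obtain

$$\sum_{W\subseteq U,\ W\text{ critical at }\theta}|W|\le|U|/\gamma. \tag{5}$$

**Step 3: counting nodes.** For good $W$, let $\theta_W$ and $\theta'_W$ be the least values at which $F_W$ reaches $1/3$ and $2/3$. At least $N/3$ sources have $t_W\in[\theta_W,\theta'_W]$. By (G1) and (G4), so do at least $3ae/4$ distinguished classes.

No node or output serves two distinguished classes. Let $V_W$ be the set of nodes numbered $t_W(z)$, where $z$ is distinguished and $\max(1,\theta_W)\le t_W(z)<\theta'_W$. Then

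$$a|W|/2\le3ae/4-T^{0.9}-1\le|V_W|\le3|W|.$$

Suppose that a node $v$ lies in both $V_U$ and $V_W$. Its threshold is inside both windows, so they are nested, say $W\subseteq U$. Now $F_W(\theta_U)\ge F_U(\theta_U)\ge1/3$ and $\theta_U\le v<\theta'_W$. Thus $W$ is critical at $\theta_U$.

Let $k_v$ be the number of sets $V_W$ containing $v$. The size bounds and (5) give

$$\sum_vk_v\ge\frac{a\Lambda}2,\qquad\sum_vk_v^2=\sum_{U,W}|V_U\cap V_W|\le\frac{6\Lambda}\gamma.$$

By Cauchy–Schwarz, $S\ge a^2\gamma\Lambda/24$. Together with (3), this proves the proposition. $\square$

### A.4. Proof of Lemma 2

Choose the labels uniformly and independently, apart from the prescribed translations. Columns for different $i$ are labelled independently.

(a) For fixed $c$, the states fall into independently labelled groups of size at most $k=\max_ik_i$. By the Chernoff bound, a given label is too frequent with probability at most $\exp(-|Z_j|/(3kq_j))$. There are $q_j$ labels and $u\lambda_j$ positions modulo the period. The total failure probability tends to zero as $q_j\to\infty$.

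(b) Two distinct states share an $i$-column, up to translation, for at most one $i$. Indeed, sharing for two values of $i$ forces equal schemes and then equal residues $w$.

A cell meets at most 65 parts of each state, and these have distinct indices $i$. Take these parts as vertices and the at most 129 segments as edges. The resulting graph is a union of paths.

Deleting at most one vertex, with its at most two edges, makes all vertex labels independent. Equalities along the remaining edges are then independent events of probability $1/q_j$. More than 16 equalities in all thus have probability at most $2^{129}q_j^{-15}$.

There are at most $q_j^{10}$ pairs of states and $u/64$ cells modulo the period. The union bound again tends to zero. $\square$

### A.5. Proof of Proposition 2(a)

First observe that the pieces $X^+$, for $X$ in an $i$-column, form an $i$-row whenever they exist. Their schemes differ exactly in the entry $\sigma_i(l+1)$. Moreover, $w^++(i-1)\delta=w+(i-1)\lambda$, so

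$$w^++i\delta=(w+\delta)+(i-1)\lambda$$

is constant along the column.

Next consider an $i$-grid with constant $Y$. Its columns have distinct levels. To the column of level $j$ assign the intervals

$$I_j=[Y-\lambda_j-q_j^3,\ Y-\lambda_j+q_j^3],\qquad J_j=(Y-\lambda_j+q_j^3,\ Y-q_j^3).$$

Both lie in $[Y-2\lambda_j,Y-q_j^3)$. By (2), the $2k_i$ intervals of the grid are disjoint. Also, every piece of level $j$ satisfies

$$u\delta\le q_j, \tag{6}$$

because $X^+$, if it exists, has a later level.

The program has four kinds of elements. Unspecified successors are arbitrary outputs.

1. Each state has a balanced search tree that finds its piece containing $c$. The leaf leads to the node of the $1$-row of that piece. Source $m$ starts at the tree of state $m$.
2. Each $i$-row has one node, with threshold $w+i\lambda$. Its first successor is the sorter of its grid. For $i<u$, its second successor is the node of the $(i+1)$-row of its first piece.
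3. Each $i$-grid has a *sorter*, a balanced search tree for its $2k_i$ intervals. Interval $I_j$ leads to the node of the $i$-row formed by the pieces $X^+$ of that column. Interval $J_j$ leads to the tree $(j,y)$, where $y$ is the label of the column. If $j=K$, it leads to output $y$ instead.
4. For $j<K$ and $y\in\mathbb F_{q_j}$, the balanced tree $(j,y)$ finds the $j$-slot of $c$. It leads to the tree of state $\kappa_j(ay+b)$.

**Correctness.** Let $(m,c)\in\Omega$ have reached the tree of $z_j$, and let $X$ be the piece of $z_j$ containing $c$. Suppose that $c$ lies in part $i$ of $X$ or beyond it. Let $X_1,X_2,\dots$ be the $(i-1)$-row of $X$, with $X=X_l$ and common value $\xi=w+(i-1)\lambda$.

We show by induction on $i$ that the pair visits the $i$-row nodes of $X_1,\dots,X_l$ in turn. For $i=1$, element 1 sends it to the first of these.

At the node of $X_p$ with $p<l$, take $\lambda$, $\delta$ and $Y$ to be those of $X_p$. We have $\xi<c\le\xi+u\delta$, while the threshold is $\xi+\lambda$. By (6) the pair enters the sorter. Since $\xi=Y-\lambda-\delta$, it lies in the interval $I$ of the column of $X_p$. It is therefore sent to the node of $X_{p+1}$.

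At the node of $X_l$ there are two cases. If $c$ lies beyond part $i$, the second successor begins round $i+1$ as required. If $c$ lies in part $i$, then (6) and the definition of $\Omega$ give $c\in J_j$. Positions $c$ and $c_j$ lie in the same part, so the label found is $y_j$. The pair proceeds to state $z_{j+1}$, or to output $y_K$.

**Cost.** By concavity, a set of $k$ nodes with total load $L$ costs at most $k^{1-\alpha}L^\alpha$.

The thresholds of the visited rows and the constants of the visited grids lie in $(-T,2T]$. So at most $3N/k_i$ of the $i$-rows and $3N/k_i^2$ of the $i$-grids are used. Together they have at most $9N/k_i$ nodes.

A pair visits at most $Kk_{i-1}(2+\log_2k_i)$ of these nodes. By (1), elements 2 and 3 cost at most $N^{1-\alpha}K^\alpha$, summed over all $i$.

The tree of a state of level $j$ can be taken complete with $2T/(u\lambda_j)$ leaves. The trees of elements 1 and 4 then have at most $2N+KT\le3N$ leaves in all. At height $d$ they have at most $3N/2^d$ nodes, with total load at most $2K$. Their cost is at most

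$$\sum_{d\ge1}(3N/2^d)^{1-\alpha}(2K)^\alpha=O_\alpha(N^{1-\alpha}K^\alpha).\qquad\square$$

### A.6. Proof of Proposition 2(b)

Here $o(1)$ refers to $q_K\to\infty$ with $u$, $K$ and $D$ fixed, uniformly over programs.

**Step 1: collisions.** Take two sources whose values $y_j,y'_j$ differ on a $j$-block, where $j<K$. Let $c$ be uniform in that block. Then $(ay_j+b,\,ay'_j+b)$ is uniform, and hence so is $(z_{j+1},z'_{j+1})$.

This pair of states is independent of the position of $c$ within its slot, which determines $c_{j+1}$ modulo $u\lambda_{j+1}$. By Lemma 2(a), $y_{j+1}=y'_{j+1}$ with probability at most $2/q_{j+1}$.

Summing over the first level at which equality occurs gives, for independent uniform $m,m',c$,

$$\Pr(y_j=y'_j)\le\sum_{i\le j}2/q_i\le4/q_j. \tag{7}$$

Next suppose that two sources have $z_j\ne z'_j$ on a $j$-cell. A segment in Lemma 2(b) contains at most $\lambda_j/q_j^3$ first positions of blocks. So $y_j=y'_j$ on at most a quarter of the cell. It follows that

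$$y_K=y'_K\ \text{ on at most a fraction }\ \tfrac14+4/q_K\le\tfrac12\ \text{ of the cell.} \tag{8}$$

**Step 2: a node identifies a state.** Take a loopless program computing $h$. Number its nodes so that the numbers increase along routes, and give outputs the number $\infty$.

Let $(m,c)$ be uniform in $M\times[T]$, and let $C_j$ be the $j$-cell of $c$. Let $v_j$ be the first node on the route whose threshold is inside $C_j$, or the final output if there is none. It depends only on $(m,C_j)$, and $v_1\le\dots\le v_K$.

Call $(m,C_j)$ *sound* if $(m,c')\in\Omega$ for more than three quarters of the positions $c'\in C_j$. This holds with probability $1-o(1)$.

Two sound pairs with the same cell and the same node or output $v_j$ have equal $y_K$ on more than half of the cell. By (8), they have the same state. Thus, for sound pairs, $C_j$ and $v_j$ determine $z_j$.

**Step 3: light nodes.** At every level, the number of combinations of a cell and a state is

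$$\nu=\frac T{64\lambda_j}\,|Z_j|=\frac{uN}{64K}.$$

The asserted bound equals $\varepsilon K\nu^{1-\alpha}$ with $\varepsilon=1/100$. Suppose that the program costs less.

Call a node *heavy* if its load is at least $1/\nu$, and *light* otherwise. There are at most $\varepsilon K\nu$ heavy nodes. A light node has $L\le L^\alpha\nu^{\alpha-1}$, so the light nodes have total load at most $\varepsilon K$.

A node $v_j$ can equal a later $v_{j'}$ only if its threshold is inside $C_{j+1}$. This has probability at most $\lambda_{j+1}/\lambda_j=o(1)$. Also $(m,c)\in\Omega$ with probability $1-o(1)$. The expected number of levels at which $v_j$ is a light node is therefore at most $\varepsilon K+o(1)$.

**Step 4: heavy nodes are passed slowly.** For each $j$-cell, list in increasing order the heavy nodes whose thresholds belong to the cell. Mark every $(|Z_j|/16)$-th node of the list.

Let $t_j$ be the largest number, not exceeding $v_j$, that is marked in one of $C_1,\dots,C_j$. Put $t_j=0$ if there is none. Then $t_j$ depends only on $(m,C_j)$ and is nondecreasing in $j$.

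Each $C_i$ has at most $16\varepsilon K$ marks on average. So, given $C_j$, the variable $t_j$ takes at most $B_j$ values, where $\mathbb EB_j\le1+K^2$.

Let $\Phi_j(t)$ be the number of nodes numbered at most $t$ in the list of $C_j$, divided by $|Z_j|$. Given $(m,C_{j-1})$, the cell $C_j$ is uniform among the subcells of $C_{j-1}$. Since $|Z_j|$ is proportional to the cell length,

$$\mathbb E\,\Phi_j(t_{j-1})=\mathbb E\,\Phi_{j-1}(t_{j-1}).$$

Consequently

$$\sum_{j=2}^K\mathbb E\bigl[\Phi_j(t_j)-\Phi_j(t_{j-1})\bigr]\le\mathbb E\,\Phi_K(t_K)\le\varepsilon K.$$

The increments are nonnegative. Call level $j$ a *jump* if its increment is at least $1/16$. The expected number of jumps is at most $16\varepsilon K$.

Suppose that $j\ge2$ is not a jump and that $v_j$ is heavy. Put $r=|Z_j|\Phi_j(t_{j-1})$. The rank of $v_j$ in the list of $C_j$ lies in $[r,\ r+|Z_j|/8)$, since a larger rank would put a mark far enough beyond $r$ to cause a jump.

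There are only $q_K$ outputs. By Step 2, if level $j\ge2$ is sound, is not a jump, and $v_j$ is not a light node, then

$$z_j\in A(C_j,t_{j-1}), \tag{9}$$

where $A(C_j,t_{j-1})$ is a set of at most $|Z_j|/8+q_K\le|Z_j|/4$ states determined by its two arguments.

**Step 5: the next state cannot be predicted.** Fix a $(j-1)$-block. On it, $y_{j-1}$ and $t_{j-1}$ are functions of $m$. For a given slot, let $p(t,z)$ be the fraction of sources with $t_{j-1}=t$ and $z_j=z$. The sum $p(t)=\sum_zp(t,z)$ does not depend on the slot.

Let $\chi$ be the probability that two independent sources have the same $y_{j-1}$ on the block. Two sources with different $y_{j-1}$ have equal $z_j$ in exactly a fraction $1/|Z_j|$ of the slots. Hence

$$\mathbb E_{\rm slot}\sum_{t,z}\Bigl(p(t,z)-\frac{p(t)}{|Z_j|}\Bigr)^2=\mathbb E_{\rm slot}\sum_{t,z}p(t,z)^2-\sum_t\frac{p(t)^2}{|Z_j|}\le\chi.$$

Apply Cauchy–Schwarz, first within the block and then over the blocks. By (7) and (2),

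$$\mathbb E\sum_{t,z}\Bigl|p(t,z)-\frac{p(t)}{|Z_j|}\Bigr|\le\sqrt{|Z_j|\;\mathbb EB_{j-1}\;\mathbb E\chi}\le\sqrt{\frac{4(1+K^2)|Z_j|}{q_{j-1}}}=o(1).$$

Thus (9) holds with probability at most $1/4+o(1)$.

Every level $j\ge2$ is unsound, has a light node $v_j$, is a jump, or satisfies (9). Taking expectations gives

$$K-1\le\varepsilon K+16\varepsilon K+K/4+o(1)=0.42K+o(1).$$

This is false because $K\ge2^u$. $\square$

### A.7. Proofs of Theorems 2 and 3 and of the Corollary

In the problems below $C^\circ>0$, so $C^*>0$ by Theorem 1.

**Proof of Theorem 2.** Apply Lemma 1 with $\alpha=0$ to Example 1. By Proposition 1, we obtain a problem with $O(T^3\log T)$ components. It has a feasible network with at most $4T$ separators, whereas every feasible loopless network uses at least $\frac12c_1T\log T$.

Scale all streams down until each separator of the former network costs at most $2g(0+)$. Every separator in use costs at least $g(0+)$. Hence $\Gamma\ge\frac1{16}c_1\log T$.

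For a given large $n$, take the largest admissible $T$ for which the problem has at most $n$ components. Then $\log T$ is at least a constant multiple of $\log n$. $\square$

**Proof of Theorem 3.** Normalizing the loads multiplies the costs of all programs by the same factor. Lemma 1 and Proposition 2 therefore give a problem with

$$\Gamma\ge\frac{(u/64)^{1-\alpha}}{400\,C_\alpha}.$$

The power of two $u$ is arbitrarily large. $\square$

**Proof of the Corollary.** The first assertion combines Theorems 1 and 2. For $\alpha<1$, the second is Theorem 3. For $\alpha=1$, Theorem 1 of Kovács et al. (2000) provides a loopless optimal network, so $\Gamma=1$. Theorem 1 above independently gives $\Gamma\le3$. $\square$

## Appendix B. Illustration of algorithm SNS-UNLOOP

Take three components and separators $S^1,S^2$ of types $1\prec2$. Each separator receives a feed-stream $[2,2,2]$.

The top of $S^1$ goes to $P_1$, and its bottom goes to $S^2$. The bottom of $S^2$ goes to $P_3$, and its top is divided equally between $P_2$ and $S^1$. The products are $P_1=[3,0,0]$, $P_2=[1,4,0]$ and $P_3=[0,0,4]$. The loads are 11 and 14.

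The window $W=[1,3]$ has midpoint 2.

1. The gap of $S^1$ is $[2,3]$. Module $B(S^1,W)$ sends $\{1\}$ to $P_1$ and $[2,3]$ to $B(S^2,W)$.
2. The gap of $S^2$ is $\{2\}$. Module $B(S^2,W)$ has two separators and the outlets $\{1\}$, $\{2\}$ and $\{3\}$.
3. Following the original network, outlet $\{1\}$ is divided equally between $P_1$ and $P_2$. Outlet $\{2\}$ goes to $P_2$, and outlet $\{3\}$ goes to $P_3$.

The remaining module receives no material. The result is loopless, has module inflows 6 and 10, and delivers the same products.
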